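# A Randomized Õ(mn log B) Algorithm for Minimax Inverse Generalized Minimum Cost Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a flow in a generalized network with $n$ vertices and $m$ edges, we look for edge costs that make the flow optimal and whose largest weighted deviation from the original costs is least. The dual problem asks for a circuit of minimum cost-to-weight ratio. Suppose that the costs, gains and weights are ratios of integers of absolute value at most $B$. We show that a Las Vegas algorithm solves both problems exactly in an expected number of $\tilde O(mn\log B)$ arithmetic operations. Up to logarithmic factors, this improves the earlier binary search by a factor of at least $n$, even when that search uses the fastest published feasibility test. The algorithm is a binary search whose iterations become cheaper as the search interval shrinks.

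**Keywords:** inverse optimization, generalized networks, minimum ratio circuits, two variables per inequality

## 1 Introduction

An inverse problem measures how far a feasible solution is from optimality by the least change of the objective that makes it optimal. For ordinary minimum cost flows under the weighted maximum norm, Ahuja and Orlin [1] identified this distance with a minimum cycle ratio. Lawler's binary search [12] computes that ratio with logarithmically many Bellman–Ford computations. Ohta and Shigeno [13] extended the identity to networks with gains, where cycles are replaced by the circuits that Wayne [15] cancels in his minimum cost flow algorithm.

Gains make the computation more expensive in two ways. First, each iteration of the search tests a system with two variables per inequality (2VPI). Second, ratios of circuits can be exponentially close. Ohta and Shigeno lowered Wayne's bound of $O(m\log B)$ iterations to $O(n\log B)$, but a factor $n$ remains. This paper removes both losses.

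We use the model of [13]. A generalized network is a directed graph $G=(V,E)$ with $n$ vertices and $m$ edges, in which each edge has a capacity, a cost $c(v,w)$ and a gain $\gamma(v,w)>0$. One unit sent into $(v,w)$ arrives as $\gamma(v,w)$ units. Each edge has a reverse edge, and

$$\gamma(w,v)=1/\gamma(v,w),\qquad c(w,v)=-c(v,w)/\gamma(v,w). \tag{1}$$

Let $f^0$ be a flow that meets the capacities and the prescribed supplies, and let $\omega$ be a positive weight function. The *weighted minimax inverse generalized minimum cost flow problem* (wMIGCF) asks for costs $d$ that satisfy (1), make $f^0$ a minimum cost flow, and minimize

$$\max\{(d(v,w)-c(v,w))/\omega(v,w)\mid (v,w)\in E\}.$$

A *circuit* is a circulation in the residual graph of $f^0$ that is supported on a unit-gain cycle or on a bicycle. A bicycle consists of a flow-generating cycle, a flow-absorbing cycle and a path from the former to the latter. The *minimum cost-to-weight ratio circuit problem* minimizes $c(f)/\omega(f)$ over circuits $f$, where the zero circuit is allowed and has ratio zero.

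We assume that costs and gains are ratios of integers of absolute value at most $B\ge2$, and that weights are ratios of integers at most $W$. As in [13], time means the number of arithmetic operations and comparisons. All our numbers have polynomial length. The notation $\tilde O$ hides a fixed power of $\log(n\log(nBW))$.

The binary search of [13] takes $O(\mathrm{T}_{\rm 2VPI}\cdot n\log(BW))$ time, where $\mathrm{T}_{\rm 2VPI}$ is the time of one feasibility test. The resulting bounds and ours compare as follows.

| Method | Time |
|---|---|
| Parametric search [4, 15] | $\tilde O(n^3m)$ |
| Binary search [13] with the test of Hochbaum and Naor [8] | $\tilde O(n^3m\log(BW))$ |
| Binary search [13] with the randomized test of Karczmarz [11] | $\tilde O(n^{5/2}m^{3/4}\log(BW))$ |
| This paper (Las Vegas, expected time) | $\tilde O(nm\log(BW))$ |

Thus Lawler's classical bound holds for generalized networks up to logarithmic factors. For polynomially bounded data, the whole problem is solved within the bound that [11] gives for a single test. Interior point methods [9] solve generalized flow problems quickly to additive accuracy. Here the required accuracy is exponentially fine, so their accuracy term would contribute a power of $n$ to each of the later tests. Our bound is not strongly polynomial. We do not claim that it is optimal, since without gains even the Bellman–Ford bound has been improved [7].

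The main observation is that high precision forces structure. A short subsystem has short coefficients, so if it is nearly tight, then it can be made exactly tight. After $O(r\log(nBW))$ iterations, this lets us order the vertices so that $\tilde O(n/r)$ Dijkstra sweeps do the work of $n$ Bellman–Ford passes. An iteration then takes $\tilde O(mn/r)$ time, and the total is a harmonic sum.

Several tools are borrowed. Testing a trial value of a variable by propagation is due to Aspvall and Shiloach [2]. Sampling vertices at a rate inverse to the cycle length is used in [4, 11]. The decomposition in Lemma 4 is Seymour's region growing [14]. Bernstein, Nanongkai and Wulff-Nilsen [3] combine such decompositions with alternating Dijkstra and Bellman–Ford steps for ordinary shortest paths. Our Dijkstra keys are built from two feasible potentials and play the role of Johnson's reweighting [10]; see [5] for a use of Dijkstra's algorithm when all gains are at most one.

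Section 2 states the linear program that we solve. Section 3 derives the orderings of the vertices from a short search interval. Section 4 gives the algorithm.

## 2 Preliminaries

We start from the following result.

**Theorem 1** ([13, Lemmas 5 and 6]) *Let $(\lambda^*,\pi)$ minimize $\lambda$ subject to $\lambda\ge0$ and*

$$c(v,w)+\lambda\omega(v,w)+\pi(v)-\gamma(v,w)\pi(w)\ge0$$

*for all residual edges $(v,w)$. Then wMIGCF has optimal value $\lambda^*$, and an optimal cost function is obtained from $\pi$ in $O(m)$ time. The minimum cost-to-weight ratio of a circuit is $-\lambda^*$.* □

After clearing denominators, this program takes the form

$$\text{(P)}\qquad \text{Minimize }\lambda\ge0\quad\text{subject to}\quad s_e(x,\lambda):=a_ex_v-b_ex_w+c_e+\lambda\omega_e\ge0,\quad \forall e=(v,w)\in E.$$

Here $a_e,b_e,\omega_e\in[1,M]$ and $c_e\in[-M,M]$ are integers, with $M=\max\{B^2W,8n\}$.

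From now on $(V,E)$ is the graph of an arbitrary instance of (P). It may have loops and parallel edges, and it has no isolated vertices. We use $n\ge2$ only as an upper bound on $|V|$, and we assume $M\ge8n$. Put $L=\lceil n\log M\rceil$. In what follows, $\tilde O$ hides a fixed power of $\log L$.

We call a value of $\lambda$ a *level*. At a given level, the inequality of $e=(v,w)$ reads $x_w\le\Phi_e(x_v)$, where

$$\Phi_e(\xi)=(a_e\xi+c_e+\lambda\omega_e)/b_e.$$

The *slope* of $e$ is $g_e=a_e/b_e$, the reciprocal of its gain. For a walk $P$, let $\Phi_P$ be the composition of the maps of its edges and $g(P)$ the product of their slopes. Paths and cycles are simple.

A cycle $C$ is *contracting* if $g(C)<1$. If we start such a cycle at $v$, then $\Phi_C$ has a unique fixed point $\varphi_{C,v}(\lambda)$. Every $x$ satisfying the inequalities of $C$ has $x_v\le\varphi_{C,v}(\lambda)$, with equality if they are all tight. If $C$ has edges $e_1,\dots,e_l$, then

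$$\varphi_{C,v}(\lambda)=(\lambda+\bar c)\,\psi_{C,v},\qquad 
\psi_{C,v}=\frac{\sum_i(\omega_{e_i}/b_{e_i})\prod_{j>i}g_{e_j}}{1-g(C)}\in[1/M,\;M^{3l}]. \tag{2}$$

Here $\bar c$ is a weighted average of the numbers $c_{e_i}/\omega_{e_i}$. The upper bound uses $1-g(C)\ge M^{-l}$.

Fix an integer $R\ge M^{4n}$ with $\log R=O(L)$, and define

$$X(\lambda)=\{x\in[-R,R]^V\mid s_e(x,\lambda)\ge0,\ \forall e\in E\}.$$

These sets increase with $\lambda$. They are compact and closed under coordinatewise maxima and minima. Hence a nonempty $X(\lambda)$ has a greatest element $x^+(\lambda)$ and a least element $x^-(\lambda)$.

Negating $x$, reversing the edges and exchanging $a_e$ with $b_e$ gives the *mirror* instance of (P). Any method for upper bounds gives lower bounds when applied to the mirror instance.

A *source component* of a graph is a strong component that no edge enters.

**Lemma 2** *Let $Z$ be a vector with entries at most $R$, and let $z$ be the greatest element of a nonempty set $\{x\in X(\lambda)\mid x\le Z\}$. Let $G(z)$ be the graph on $V$ of the edges tight at $z$. Every source component of $G(z)$ contains a vertex with $z_v=Z_v$ or a contracting cycle.*

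*Proof.* Suppose a source component $S$ contains neither. For $w\in S$, let $\mu_w>0$ be the least slope of a path in $S$ ending at $w$, the empty path included. Then $\mu_w\le g_e\mu_v$ for every edge $e=(v,w)$ of $S$. Put $\mu=0$ outside $S$. No tight edge enters $S$, so $z+\varepsilon\mu$ belongs to the set for small $\varepsilon>0$. This contradicts the choice of $z$. □

**Lemma 3**

1. *The optimal value $\lambda^*$ of (P) is at most $M$ and has denominator at most $M^{4n}$, and $X(\lambda^*)\ne\emptyset$.*
2. *If all $c_e$ are zero and $X(\lambda)\neq\emptyset$ for some $\lambda<0$, then $X(-1)\ne\emptyset$.*
3. *Let $\lambda$ have denominator $N$, and let $X(\lambda)\ne\emptyset$. The coordinates of $x^+(\lambda)$ have denominators at most $NM^{2n}$. If $\lambda'\ge\lambda$ and $x\in X(\lambda')$, then $x_v\le x^+_v(\lambda)+M^{5n}(\lambda'-\lambda)$ for all $v$.*

*Proof.* The point $x=0$ is feasible at level $M$. The coefficient vector of each inequality has Euclidean norm at most $2M$. By Hadamard's inequality, a minor of order $k$ has absolute value at most $(2M)^k$. Since $(2M)^{n+1}\le M^{4n}$, Cramer's rule applied to a basic optimal solution gives part 1. For part 2, scale a solution to level $-1$ and apply the same argument to a basic solution at that level.

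By Lemma 2 with all $Z_v=R$, each coordinate of $x^+(\lambda)$ equals $\Phi_P(R)$ or $\Phi_P(\varphi_{C,v}(\lambda))$ for a path $P$ and a contracting cycle $C$. This expression is affine in the level. Its coefficients have a common denominator at most $M^{2n}$, and its derivative is at most $M^{5n}$ by (2). It bounds the same coordinate of every feasible point at every level. This gives part 3. □

For $\delta>0$, a *bracket for $(u,\delta)$* is a pair $p,q\in X(u+\delta)$ such that $X(u)\neq\emptyset$ and $p\le y\le q$ for all $y\in X(u)$.

## 3 Relationship between precision and orderings of the vertices

This section shows how a precise bracket speeds up the propagation of upper bounds. Fix an integer $r$ with $1\le r\le n$, and put

$$\kappa=M^{-5r},\quad \nu=M^{-6r},\quad \sigma=M^{-20r},\quad\theta=M^{-24r},\quad\Delta=M^{-40r}.$$

Let $(\bar p,\bar q)$ be a bracket for $(\bar u,\bar\delta)$, where $|\bar u|\le M$ and $2\bar\delta\le\Delta$. Put $\bar\lambda=\bar u+\bar\delta$. A level is *admissible* if it lies in $[\bar\lambda-\Delta,\bar\lambda]$ and has denominator at most $Q$. The bound $Q=2^{O(L)}$ is fixed in Section 4.

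Write $D=\bar q-\bar p$, $s^+_e=s_e(\bar q,\bar\lambda)$ and $s^-_e=s_e(\bar p,\bar\lambda)$. We define three graphs on $V$ by their edge sets:

$$H^+=\{e\mid s_e^+\le\sigma\},\qquad H^-=\{e\mid s^-_e\le\sigma\},$$

$$H^0=\{e=(v,w)\mid D_v>0,\ D_w>0,\ s^+_e+s^-_e\le\kappa b_eD_w\}.$$

**Lemma 4** (cf. [14]) *For any subgraph $H$, one can find in $O(mn)$ time a set of $O((n/r)\log^2n)$ vertices whose deletion leaves only strong components of diameter at most $r$.*

*Proof.* Put $k=\lfloor r/4\rfloor$. If $k<\log_2 n$, delete all vertices. Otherwise choose a root in each strong component $K$. If all distances in $K$ to and from the root are at most $r/2$, then $K$ has diameter at most $r$.

If not, we have found vertices $v,w$ whose distance in $K$ exceeds $2k$. The out-ball of radius $k$ around $v$ and the in-ball of radius $k$ around $w$ are disjoint. One of them therefore contains at most half of $K$. Let $N_0\subseteq\dots\subseteq N_k$ be its concentric balls. Some $i<k$ satisfies $|N_{i+1}|\le n^{1/k}|N_i|$. Delete the nonempty set $N_{i+1}\setminus N_i$, and charge $n^{1/k}-1=O((\log n)/r)$ to each vertex of $N_i$.

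The strong component of each charged vertex is now contained in $N_i$, so a vertex is charged at most $\log_2n$ times. We repeat this step at most $n$ times, and each repetition takes $O(m)$ time. □

Apply Lemma 4 separately to $H^+$, $H^-$ and $H^0$. The remaining strong components, with their edges, are the *clusters* of the respective graph. Number the clusters of each graph in topological order, and let $\mathrm{rank}^+$, $\mathrm{rank}^-$ and $\mathrm{rank}^0$ give these numbers for each vertex. Let $F$ be the union of the three deleted sets.

**Lemma 5** *Let $K$ be a cluster of $H^+$ or $H^-$. The equations $s_e(x,\lambda)=0$ for $e\in K$ have a solution. Moreover, one of the following holds.*

- *($K$ is free.) They have a solution $x^0(\lambda)$ at every level, affine in $\lambda$.*
- *($K$ is fixed.) They have solutions at exactly one level $\lambda_K$. Its denominator is at most $M^{18r}$, and $|\lambda_K-\bar\lambda|\le M^{-2r}$.*

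*The case, the level and a solution with coefficients of $O(L)$ bits can be found in linear time.*

*Proof.* Take a spanning out-tree of $K$ of depth at most $r$. Its equations express every $x_v$ in terms of $\lambda$ and the variable at the root. Each other edge then gives one equation in these two unknowns, which follows from at most $3r$ of the original equations. Solving the reduced system gives the last assertion.

By Cramer's rule, the linear dependencies among $N$ rows, restricted to any set of columns, are spanned by integer vectors with entries at most $(2M)^N$ in absolute value.

Suppose the reduced system is inconsistent. Then so are at most three of its equations, and hence so are $N\le9r$ original equations. Some spanning dependency $y$ of their linear parts then makes $\sum y_es_e(x,\lambda)$ identically equal to a nonzero integer. Evaluate this at $(\bar q,\bar\lambda)$ for $H^+$, or at $(\bar p,\bar\lambda)$ for $H^-$. We obtain

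$$1\le N(2M)^N\sigma\le M^{18r}\sigma<1,$$

a contradiction.

The solution set is thus a nonempty affine space. Its projection to $\lambda$ is the whole line or one point $\lambda_K$. In the second case, at most two reduced equations imply $\lambda=\lambda_K$, and hence so do $N\le6r$ original equations. Some spanning dependency $y$ of their $x$-parts then gives

$$\sum y_es_e(x,\lambda)\equiv A(\lambda-\lambda_K),$$

where $A$ and $A\lambda_K$ are integers and $0<|A|\le NM(2M)^N\le M^{18r}$. The same evaluation gives $|\bar\lambda-\lambda_K|\le M^{18r}\sigma=M^{-2r}$. □

Lemma 5 lets us solve a cluster once for all admissible levels. For $h\in\{-1,0,1\}$, put

$$Y_K(h)=\{y\in[-R',R']^K\mid a_ey_v-b_ey_w+h\omega_e\ge0,\ \forall e=(v,w)\in K\}.$$

Given an admissible $\lambda$, choose $h$, $t$ and $x^0$ as follows.

- If $K$ is fixed and $\lambda\ne\lambda_K$, let $h=\operatorname{sign}(\lambda-\lambda_K)$ and $t=|\lambda-\lambda_K|$, and let $x^0$ be the solution at level $\lambda_K$.
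- Otherwise let $h=0$ and $t=1$, and let $x^0$ be the solution at level $\lambda$.

Then $x^0+ty$ satisfies the inequalities of $K$ at level $\lambda$ exactly when $y$ satisfies the edge inequalities of $Y_K(h)$. Since $t\ge1/(QM^{18r})$, we can fix an integer $R'\ge R$ with $\log R'=O(L)$ such that $tR'\ge R+\|x^0\|_\infty$ for all admissible levels. If $Y_K(h)$ is empty, then so is $X(\lambda)$. Otherwise define

$$p^K(\lambda)=x^0+t\min Y_K(h),\qquad q^K(\lambda)=x^0+t\max Y_K(h).$$

These vectors have the following property:

$$\text{both satisfy the inequalities of }K\text{ at level }\lambda,\text{ and }\ p^K(\lambda)\le y|_K\le q^K(\lambda),\ \ \forall y\in X(\lambda). \tag{3}$$

The extremes of $Y_K(0)$ are easy to find. If $K$ has a contracting cycle, then strong connectivity gives $\max Y_K(0)=0$. Otherwise Bellman–Ford relaxation from the constant vector $R'$ converges to the maximum in $n$ passes. The minimum is symmetric. The extremes of $Y_K(\pm1)$ are needed only for fixed clusters, and Lemma 11 will compute them.

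Let $\lambda_{\rm low}$ be the maximum of $\bar\lambda-\Delta$ and of the levels $\lambda_K$ of those fixed clusters $K$ of $H^+$ with $Y_K(-1)=\emptyset$. Every admissible $\lambda$ with $X(\lambda)\ne\emptyset$ satisfies $\lambda\ge\lambda_{\rm low}$.

**Lemma 6** *One can find in $O(mn)$ time vectors $p',q'$ on $V\setminus F$ with the following properties. At every level $\lambda\ge\lambda_{\rm low}$, they satisfy the inequalities of $K-F$ for every cluster $K$ of $H^0$. All entries of $\bar p-p'$ and $\bar q-q'$ lie in $[0,M^{4r}\Delta]$.*

*Proof.* For $e=(v,w)\in H^0$, the identity $s^+_e-s^-_e=a_eD_v-b_eD_w$ gives $|g_eD_v/D_w-1|\le\kappa$. Hence a closed walk in $H^0$ with at most $3r$ edges has slope within $6r\kappa<M^{-3r}$ of one. This slope is a ratio of integers at most $M^{3r}$, so it equals one.

Choose a root in $K$, and let $\mu_v\in[M^{-r},M^r]$ be the slope of a shortest path from the root to $v$. For an edge $e=(v,w)$ of $K$, compare the closed walk from the root through $e$ with the closed walk from the root through $w$, using the same return path. Both have slope one, so $\mu_w=g_e\mu_v$. Therefore

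$$\tilde s_e(x,\lambda):=\frac{s_e(x,\lambda)}{b_e\mu_w}=\frac{x_v}{\mu_v}-\frac{x_w}{\mu_w}+\frac{c_e+\lambda\omega_e}{b_e\mu_w},$$

and the inequalities of $K$ are ordinary difference constraints. Changing the level from $\bar\lambda$ to $\lambda_{\rm low}$ decreases each $\tilde s_e$ by at most $M^{r+1}\Delta$.

The sum of $\tilde s_e$ over a cycle does not depend on $x$. Suppose it is negative at level $\lambda_{\rm low}$ for a cycle $C$ of $K-F$. Then each $e\in C$ has $\tilde s_e(\bar q,\bar\lambda)\le nM^{r+1}\Delta$, and so $s^+_e\le nM^{2r+2}\Delta\le\sigma$. Thus $C$ lies in a cluster $K'$ of $H^+$.

The sum over $C$ increases strictly with the level, and it vanishes at any level where the equations of $K'$ are solvable. Hence $K'$ is fixed and $\lambda_{K'}>\lambda_{\rm low}$. The same positive combination of the inequalities of $C$ shows that $Y_{K'}(-1)=\emptyset$. This contradicts the definition of $\lambda_{\rm low}$.

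So $K-F$ has no negative cycle at level $\lambda_{\rm low}$. Let $p'$ and $q'$ be the results of Bellman–Ford at that level, started from $\bar p$ and $\bar q$. Each $x_v/\mu_v$ decreases by at most $nM^{r+1}\Delta$, so each $x_v$ decreases by at most $M^{4r}\Delta$. □

We now describe the propagation at a fixed level. Each vertex has a label $x_v$. To *relax* $e=(v,w)$ is to replace $x_w$ by $\min\{x_w,\Phi_e(x_v)\}$. Relaxation preserves $x\ge y$ for any $y\in X(\lambda)$. A *pass* relaxes every edge once.

A *sweep* uses a nondecreasing key function $k_v$ for each vertex, with values in a totally ordered set. It repeatedly selects an unscanned vertex $v$ of least key $k_v(x_v)$ and scans it by relaxing its outgoing edges. Each vertex is scanned once, although its label may decrease later. A sweep takes $O(m\log n)$ time.

**Lemma 7** *Let $v_0,\dots,v_l$ be a path with edges $e_1,\dots,e_l$. Let $\xi_0\ge x_{v_0}$ and $\xi_i=\Phi_{e_i}(\xi_{i-1})$. Suppose that $k_{v_i}(\xi_i)$ is nondecreasing in $i$, and that $k_{v_i}(\xi)>k_{v_i}(\xi_i)$ whenever $\xi>\xi_i$. Then $x_{v_i}\le\xi_i$ for all $i$ after a sweep.*

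*Proof.* We show by induction on time that $x_{v_j}\le\xi_j$ when $v_j$ is selected. Let $v_i$, with $i\le j$, be the first unscanned vertex of the path at that moment. By the induction hypothesis, $x_{v_i}\le\xi_i$. Hence

$$k_{v_j}(x_{v_j})\le k_{v_i}(x_{v_i})\le k_{v_i}(\xi_i)\le k_{v_j}(\xi_j),$$

which gives $x_{v_j}\le\xi_j$. □

We use three families of keys. Vertices of $F$ get constant keys. For $v\notin F$, let $K$ be its cluster in $H^\pm$, and put

$$k_v^\pm(\xi)=\Big(\mathrm{rank}^\pm(v),\ \frac{\xi-p^K_v(\lambda)}{q^K_v(\lambda)-p^K_v(\lambda)}\Big),\qquad
k^0_v(\xi)=(1+\nu)^{\mathrm{rank}^0(v)}\,\frac{\xi-p'_v}{q'_v-\xi}.$$

The keys $k^\pm$ are ordered lexicographically, and their second entry is zero if its denominator vanishes. The formula for $k^0_v$ applies when $p'_v<\xi<q'_v$. Its value is $0$ when $\xi\le p'_v$, and $\infty$ in the remaining case.

A *round* consists of sweeps with $k^-$, $k^0$ and $k^+$ in this order, with a pass before each sweep and a pass at the end. Let $U(\lambda)$ be the coordinatewise minimum of $\bar q$ and all the vectors $q^K(\lambda)$, where they are defined.

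Give each vertex the weight $\rho(v)=1/r$, plus one if $v\in F$. The weight of a path or cycle is the total weight of its vertices. By Lemma 4, $\rho(V)=\tilde O(n/r)$.

**Theorem 8** *Let $\lambda$ be admissible, and suppose the labels satisfy $\bar p\le y\le x\le U(\lambda)$ for some $y\in X(\lambda)$. Let $P$ be a path or a cycle from $v$ to $w$. After $\lfloor\rho(P)\rfloor+1$ rounds at level $\lambda$, the label of $w$ is at most $\Phi_P(x_v)$, where $x_v$ is the initial label of $v$.*

*Proof.* Cut $P$ at its inner vertices in $F$ and after every $r$th edge. This gives at most $\lfloor\rho(P)\rfloor+1$ pieces, and relaxation preserves the hypothesis on the labels. It therefore suffices to show that one round handles a piece $v_0,\dots,v_l$ with $l\le r$ and no inner vertex in $F$.

Let $\xi_0=x_{v_0}$, and let $\xi_i$ be the value propagated along the piece to $v_i$. If $\xi_i\ge x_{v_i}$ at an inner vertex, it is enough to treat the suffix starting there. So we may assume $y_{v_i}\le\xi_i<x_{v_i}$ for $0<i<l$. For these indices put

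$$\alpha_i=\bar q_{v_i}-\xi_i>0,\qquad\beta_i=\xi_i-\bar p_{v_i}\ge0.$$

For an edge $e=(v_{i-1},v_i)$ between inner vertices, put $\zeta=(\bar\lambda-\lambda)\omega_e\in[0,M\Delta]$. Subtracting the equation $\xi_i=\Phi_e(\xi_{i-1})$ from the definitions of $s_e^\pm$ gives

$$b_e\alpha_i+s^+_e=a_e\alpha_{i-1}+\zeta,\qquad a_e\beta_{i-1}+s^-_e=b_e\beta_i+\zeta. \tag{4}$$

In particular,

$$\max\{\alpha_i,s_e^+\}\le M(\alpha_{i-1}+\Delta),\qquad \max\{\beta_{i-1},s_e^-\}\le M(\beta_i+\Delta). \tag{5}$$

Split the inner indices into three consecutive, possibly empty, intervals. The interval $I^-$ ends at the last index with $\beta_i\le\theta$. The interval $I^+$ begins at the first later index with $\alpha_i\le\theta$. The interval $I^0$ lies between them, so $\alpha_i,\beta_i>\theta$ on $I^0$. The passes handle the first edge, the last edge and the edges between intervals. It remains to verify the hypothesis of Lemma 7 on each interval for its own keys.

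*The intervals $I^-$ and $I^+$.* Apply (5) backward on $I^-$ and forward on $I^+$. Since $(2M)^r\theta\le\sigma$, the edges within $I^\pm$ belong to $H^\pm-F$. Hence the rank does not decrease along them.

By (3), each vertex of the interval has $p^K_{v_i}\le\xi_i<q^K_{v_i}$, so its key function is strictly increasing. Suppose $e=(v_{i-1},v_i)$ lies within a cluster $K$. Write $\xi_{i-1}=(1-\tau)p^K_{v_{i-1}}+\tau q^K_{v_{i-1}}$ with $0\le\tau\le1$. Then

$$\xi_i=(1-\tau)\Phi_e(p^K_{v_{i-1}})+\tau\Phi_e(q^K_{v_{i-1}})\ge(1-\tau)p^K_{v_i}+\tau q^K_{v_i}. \tag{6}$$

So the second entry of the key does not decrease either.

*The interval $I^0$.* Put $\varepsilon=M^{-10r}$. Both $M\Delta$ and $M^{4r}\Delta$ are at most $\varepsilon\theta$. By Lemma 6, $p'_{v_i}<\xi_i<q'_{v_i}$, which gives the strictness required by Lemma 7. The numbers

$$o_i=\beta_i/\alpha_i,\qquad o_i'=(\xi_i-p'_{v_i})/(q'_{v_i}-\xi_i)$$

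satisfy $o_i\le o'_i\le o_i/(1-\varepsilon)^2$. For $e=(v_{i-1},v_i)$ within $I^0$, equations (4) and the inequality $1/(1-z)\ge1+z$ for $z<1$ give

$$\frac{o_i}{o_{i-1}}\ge\Big(1+\frac{s^-_e-\zeta}{b_e\beta_i}\Big)\Big(1+\frac{s_e^+-\zeta}{b_e\alpha_i}\Big).$$

Since $\alpha_i,\beta_i\le D_{v_i}$, it follows that

$$\frac{o'_i}{o'_{i-1}}\ge(1-\varepsilon)^4\Big(1+\frac{s_e^++s_e^-}{b_eD_{v_i}}\Big).$$

There are three cases.

- If $e\notin H^0$, this ratio is at least $(1-\varepsilon)^4(1+\kappa)\ge1+\kappa/2\ge(1+\nu)^n$. This outweighs any decrease of rank.
- If $e\in H^0$ joins two clusters, the rank increases, and $(1-\varepsilon)^4(1+\nu)\ge1$.
- If $e$ lies in a cluster of $H^0$, then $o'_i\ge o'_{i-1}$. This follows from (6) with $p',q'$ in place of $p^K,q^K$, which is valid because $\lambda\ge\lambda_{\rm low}$.

In every case the key does not decrease. □

We call $F$, the clusters, their extreme vectors and $p',q'$ the *structure of order $r$*. Apart from the extremes of the sets $Y_K(\pm1)$ of fixed clusters, it is computed in $O(mn)$ time.

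Before a precise bracket is available, we use the *trivial structure*. It has $r=1$, $F=V$, $\bar p_v=-R$ and $U_v(\lambda)=R$. Every level is admissible, and a round is a single pass. Theorem 8 clearly holds for it.

## 4 Algorithm

This section first describes one iteration of the search and then assembles the algorithm.

The basic operation is $\mathrm{REFINE}(\lambda,\eta)$. It looks for a point of $X(\lambda')$, where $\lambda'=\lambda+\eta$, that bounds $X(\lambda)$ from above. We call it in two situations.

- **(I)** The structure is trivial and $\eta=M$. Either $\lambda=M$, or $\lambda=\pm1$ and all $c_e$ are zero. In this case we put $q_v=R$ for all $v$.
- **(II)** A bracket $(p,q)$ for $(u,\delta)$ is known, with $u-\delta/2\le\lambda\le u$, $\eta\ge\delta/4$ and $\lambda'\le u+\delta$. Both $\lambda$ and $\lambda'$ are admissible. If the structure is not trivial, then $u\le\bar u$.

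We always have $\eta\ge2^{-O(L)}$. If a set $Y_K(h)$ needed at level $\lambda$ or $\lambda'$ is empty, then $X(\lambda)=\emptyset$, and REFINE fails at once. Otherwise every $y\in X(\lambda)$ satisfies

$$\bar p\le y\le\min\{q,\,U(\lambda),\,U(\lambda')\}.$$

REFINE uses the following test of a trial bound $\xi$ on the variable of a vertex $v$.

**TEST$(v,\xi,j)$.** If $\xi\ge U_v(\lambda)$, accept. Otherwise start from the labels $U(\lambda)$, with $x_v$ replaced by $\xi$. Attach to each label a coefficient $\chi_w$, initially $1$ at $v$ and $0$ elsewhere. When an edge $e=(w,w')$ lowers a label, set $\chi_{w'}=g_e\chi_w$. Run $j$ rounds at level $\lambda$, halting as soon as $x_v$ is lowered. Accept if this happens and the new $\chi_v$ is less than one. Otherwise reject.

**Lemma 9** *Assume $X(\lambda)\ne\emptyset$. If the test accepts, then $y_v\le\xi$ for all $y\in X(\lambda)$. If $\xi>\varphi_{C,v}(\lambda)$ for a contracting cycle $C$ through $v$ with $\rho(C)<j$, then the test accepts.*

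*Proof.* The case $\xi\ge U_v(\lambda)$ is clear. Otherwise fix $y\in X(\lambda)$. The inequalities $y_w\le x_w+\chi_w(y_v-\xi)$ hold initially and are preserved by relaxation. When $x_v$ falls below $\xi$, we therefore have

$$(1-\chi_v)(y_v-\xi)<0.$$

This proves the first claim.

For the second claim, $y_v\le\varphi_{C,v}(\lambda)<\xi$, so the initial labels are at least $y$. Since $\Phi_C(\xi)<\xi$, Theorem 8 shows that $x_v$ is lowered within $j$ rounds. The displayed inequality then gives $\chi_v<1$. □

Let $\Gamma$ be the set of integer powers of $6/5$ in $[\eta/(2M),2R]$. It has $O(L)$ elements, and the powers are tabulated once. The *candidates* for $v$ are the numbers in $\Gamma$ in situation (I), and the numbers in $q_v-\Gamma$ in situation (II). Let $\Lambda$ be a sufficiently large constant multiple of $\log L$.

**REFINE$(\lambda,\eta)$.**

1. Put $Z^0=\min\{q,U(\lambda')\}$ and $Z=Z^0$.
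2. For each integer $i\ge0$ with $2^i\le\rho(V)$, sample each vertex $v$ independently with probability $\min\{1,\Lambda\rho(v)/2^i\}$.
3. For each sampled pair $(v,i)$, run a binary search on the sorted candidates with $\mathrm{TEST}(v,\cdot,2^{i+1})$. Regard $-\infty$ as rejected and $+\infty$ as accepted. The search finds an accepted value $\xi$ whose predecessor is rejected. Put $Z_v=\min\{Z_v,\xi\}$.
4. Run $\lfloor\rho(V)\rfloor+1$ rounds at level $\lambda'$ from the labels $Z$. Return the labels if they belong to $X(\lambda')$, and fail otherwise.

**Lemma 10** *REFINE takes $\tilde O(mn/r)$ expected time. Any vector it returns belongs to $X(\lambda')$ and bounds $X(\lambda)$ from above. If $X(\lambda)\ne\emptyset$, it fails with probability at most $ne^{-\Lambda}$.*

*Proof.* For each $i$, the expected number of samples is at most $\Lambda\rho(V)/2^i$, and each sample uses $O(2^i\log L)$ rounds. This gives the time bound. By Lemma 9, $Z\ge y$ for every $y\in X(\lambda)$, and Step 4 preserves this inequality. It remains to bound the probability of failure when $X(\lambda)\neq\emptyset$.

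Let $z$ be the greatest point of $X(\lambda')$ below $Z^0$. It does not depend on the samples of this call. Consider the source components of $G(z)$ on which $z<Z^0$ at every vertex. By Lemma 2, we can choose a contracting cycle in each of them. We call these cycles *critical*. There are at most $n$ of them, and $z_v=\varphi_{C,v}(\lambda')$ at every vertex $v$ of a critical cycle $C$.

*Every critical cycle $C$ has $\rho(C)\ge1$.* Otherwise the structure is not trivial, and $C$ avoids $F$ and has fewer than $r$ edges. By (2), for $v\in C$,

$$z_v\le\bar q_v\le\varphi_{C,v}(\bar\lambda)\le z_v+M^{3r}\Delta.$$

The edges of $C$ are tight at $(z,\lambda')$, so they satisfy $s^+_e\le M(M^{3r}+1)\Delta\le\sigma$. Thus $C$ lies in a cluster $K$ of $H^+$. By (3), $Z^0_v\le q^K_v(\lambda')\le\varphi_{C,v}(\lambda')=z_v$, a contradiction.

*Every vertex $v$ of a critical cycle $C$ has a candidate in $(\varphi_{C,v}(\lambda),z_v]$.* Write $\psi=\psi_{C,v}$, so that $z_v-\varphi_{C,v}(\lambda)=\eta\psi$.

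In situation (I), equation (2) gives $(M-1)\psi\le z_v\le3M\psi$. Hence $15/16\le z_v\le R$ and $\varphi_{C,v}(\lambda)\le2z_v/3$. The set $\Gamma$ meets $(5z_v/6,z_v]$, which proves the claim.

In situation (II), put $A=q_v-\varphi_{C,v}(\lambda)$. We have $z_v<q_v\le\varphi_{C,v}(u+\delta)$ and $u+\delta-\lambda\le6\eta$. Hence $\eta/M\le\eta\psi<A\le6\eta\psi$. Also $A\le2R$, because $X(\lambda)\ne\emptyset$ implies $\varphi_{C,v}(\lambda)\ge-R$. So $\Gamma$ meets $[5A/6,A)$. The corresponding candidate exceeds $\varphi_{C,v}(\lambda)$ by a positive amount that is at most $A/6\le\eta\psi$.

For a critical cycle $C$, choose $i$ with $2^i\le\rho(C)<2^{i+1}$. With probability at least $1-e^{-\Lambda}$, a vertex $v\in C$ is sampled for this $i$. By Lemma 9, all its candidates above $\varphi_{C,v}(\lambda)$ are accepted, so Step 3 gives $Z_v\le z_v$. Hence, with probability at least $1-ne^{-\Lambda}$,

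$$\text{every source component of }G(z)\text{ contains a vertex with }Z_v\le z_v. \tag{7}$$

*If (7) holds, Step 4 succeeds.* Let $z'\le z$ be the greatest point of $X(\lambda')$ below $Z$. It exists and is at least $\bar p$, since $Z$ bounds $X(\lambda)$ from above.

Suppose a source component $S$ of $G(z')$ has no vertex with $z'_v=Z_v$. By Lemma 2 it contains a contracting cycle $C$. On this cycle $z'_v=\varphi_{C,v}(\lambda')\ge z_v$, so $z'=z$ there. This equality spreads along the edges of $G(z')$ to all of $S$.

If $e=(v,w)$ is an edge of $G(z)$ with $w\in S$, then

$$z'_w=z_w=\Phi_e(z_v)\ge\Phi_e(z'_v)\ge z'_w.$$

Thus $e$ is an edge of $G(z')$, and $v\in S$. It follows that $S$ contains a source component of $G(z)$. By (7), some $v\in S$ has $Z_v\le z_v=z'_v$, a contradiction.

Hence every vertex is reached in $G(z')$ by a path from a vertex with $z'_v=Z_v$. By Theorem 8 with $y=z'$, the labels after Step 4 are at most $z'$. They never fall below $z'$, so REFINE returns $z'$. □

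We now define the search. It maintains a bracket for $(u,\delta)$. Initially $u=\delta=M$, and the bracket comes from calling $\mathrm{REFINE}(M,M)$ on the instance and on its mirror. While $\delta>M^{-20n}$, the search repeats the following iteration.

- **(a)** Call $\mathrm{REFINE}(u-\delta/2,\delta/4)$. Put $u'=u-\delta/4$ if it succeeds, and $u'=u$ if it fails.
- **(b)** Call $\mathrm{REFINE}(u',3\delta/4)$ on the instance and on its mirror to obtain a bracket for $(u',3\delta/4)$. Replace $(u,\delta)$ by this pair.

If a call that should produce a bracket fails, the search stops.

The iterations are grouped into stages. The initial stage uses the trivial structure. For $r=1,2,4,\dots$, stage $r$ starts at the first iteration with $2\delta\le M^{-40r}$. At that moment we compute the structures of order $r$ for the instance and its mirror from the current bracket.

The stopping rule gives $r\le n$. There are $O(L)$ iterations, so the denominators of all levels are bounded by some $Q=2^{O(L)}$ known in advance. The values $u$ and $u+\delta$ never increase, and $u-\delta$ never decreases. Hence every call in (a) and (b) is in situation (II).

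The initial stage has $O(\log M)$ iterations, each of expected time $\tilde O(mn)$. Stage $r$ has $O(r\log M)$ iterations, each of expected time $\tilde O(mn/r)$. There are $O(\log n)$ stages. Therefore

$$\text{apart from the extremes of the sets }Y_K(\pm1),\text{ the search takes }\tilde O(mn\log M)\text{ expected time.} \tag{8}$$

We say that a call of REFINE *errs* if it fails although $X(\lambda)\ne\emptyset$. The next lemma shows that the missing extremes can be computed by the same search, without further recursion.

**Lemma 11** *Assume that all $c_e$ are zero, and let $h=\pm1$. There is a procedure that makes $O(L)$ calls of REFINE and takes $\tilde O(mn\log M)$ expected time. Unless one of these calls errs, it returns $x^+(h)$ and $x^-(h)$ or correctly reports that $X(h)$ is empty.*

*Proof.* Run the search from $u=h$ and $\delta=M$. Omit (a), and always take $u'=h$. Report that $X(h)$ is empty if a call fails.

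The set $X(1)$ contains $0$. If $X(-1)$ is empty, then by Lemma 3 a call fails at the latest when its level $\lambda'$ becomes negative. This happens in the initial stage.

In a later stage we have $|\bar\lambda-h|\le\Delta$. The point $(x,\lambda)=(0,0)$ solves the equations of every cluster, so a fixed cluster would have $\lambda_K=0$. This contradicts the bound $|\lambda_K-\bar\lambda|\le M^{-2r}$ of Lemma 5. Hence all clusters of $H^\pm$ are free, no set $Y_K(\pm1)$ is needed, and (8) bounds the whole time.

At termination, Lemma 3 gives $0\le q_v-x^+_v(h)\le M^{-15n}$, and the denominator of $x^+_v(h)$ is at most $M^{2n}$. Continued fractions recover it in $O(L)$ time. The vector $x^-(h)$ is recovered from $p$ in the same way. □

**Theorem 12** *A Las Vegas algorithm finds an exact optimal solution of (P) in $\tilde O(mn\log M)$ expected time, using numbers of polynomial length.*

*Proof.* Run the search with $R=M^{4n}$. Compute the extremes of the sets $Y_K(\pm1)$ by Lemma 11, with $R'$ in place of $R$ and with the same $n$ and $M$. A cluster with $m_K$ edges takes $\tilde O(m_Kn\log M)$ expected time. The clusters of each graph are disjoint, and there are $O(\log n)$ stages. Together with (8), this bounds the expected time up to termination or the first erring call by some $T=\tilde O(mn\log M)$.

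There are $O(L^3)$ calls of REFINE in all. By Lemma 10 and the choice of $\Lambda$, none errs with probability at least $3/4$. Assume that none does.

Then $\lambda^*\in[u-\delta,u]\subseteq[0,M]$ throughout. Indeed, success in (a) exhibits a point of $X(u-\delta/4)$, and failure implies $\lambda^*>u-\delta/2$. At termination, Lemma 3 allows us to recover $\lambda^*$ from $u$ by continued fractions. It also gives

$$0\le q_v-x_v^+(\lambda^*)\le2M^{-15n},$$

and the denominators of $x^+(\lambda^*)$ are at most $M^{6n}$. So we recover $x^+(\lambda^*)$ as well.

We check the resulting pair $(x,\lambda)$ before returning it. Feasibility takes $O(m)$ time. By linear programming duality and circuit decomposition, a feasible pair with $\lambda>0$ is optimal exactly when its tight edges contain a unit-gain cycle or a bicycle, for the gains $b_e/a_e$.

To find one, run Bellman–Ford on the gains in each strong component of the tight graph, looking for a generating cycle and for an absorbing cycle. If a component with a generating cycle reaches a component with an absorbing cycle, possibly itself, we have a bicycle. Otherwise every component lacks one of the two kinds. Bellman–Ford then gives multiplicative potentials on it, and its unit-gain cycles are the cycles of edges tight for these potentials. The whole check takes $O(mn)$ time.

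We restart if the search stops early, meets an undefined operation, exceeds $4T$ steps or fails the check. By Markov's inequality, an attempt succeeds with probability at least $1/2$. The output is therefore always correct, and the expected time is $O(T)$.

Finally, every label and coefficient arises from a number of $O(L)$ bits by polynomially many steps. Each step adds, or multiplies by, a number of $O(L)$ bits. Keys and slacks are formed from a bounded number of such values. Hence all numbers have polynomial length. □

When $\lambda^*>0$, condition (1) prevents an edge and its reverse from both being tight. The unit-gain cycle or bicycle found in the check therefore supports a circuit of the residual graph. Its edges are tight, so its ratio is $-\lambda^*$. With Theorem 1 we obtain our main result.

**Theorem 13** *Suppose the costs and gains are ratios of integers of absolute value at most $B$, and the weights are ratios of integers at most $W$. A Las Vegas algorithm solves wMIGCF exactly and finds a minimum cost-to-weight ratio circuit in an expected number of $\tilde O(mn\log(BW))$ arithmetic operations. For unit weights, it solves the minimax inverse problem and the minimum mean circuit problem in $\tilde O(mn\log B)$ expected operations.* □

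The sign pattern in (P) can be removed by the standard doubling of variables [6].

**Corollary 14** *Let $A$ be an $m\times n$ matrix with at most two nonzero entries per row. Let $A$, $c$ and $\omega>0$ have integer entries of absolute value at most $B$. Then $\min\{\lambda\ge0\mid Ax\le c+\lambda\omega\}$ can be solved exactly by a Las Vegas algorithm in $\tilde O(mn\log B)$ expected operations. In particular, this holds for the Chebyshev problem $\min_x\|Ax-c\|_\infty$.*

*Proof.* Write each row as $a\ell+b\ell'\le c_e+\lambda\omega_e$, where $a,b>0$ and $\ell,\ell'$ are among the literals $\pm x_v$. For a row with one variable, double the row and take $\ell'=\ell$. For a zero row, take $\ell'=-\ell$ and $a=b=1$.

Introduce a variable $y_\ell$ for each literal, and replace the row by

$$ay_\ell-by_{-\ell'}\le c_e+\lambda\omega_e,\qquad by_{\ell'}-ay_{-\ell}\le c_e+\lambda\omega_e.$$

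This is an instance of (P). A solution $x$ gives the solution $y_{\pm x_v}=\pm x_v$ at the same level. Conversely, adding the two inequalities shows that a solution $y$ gives the solution $x_v=(y_{x_v}-y_{-x_v})/2$. Theorem 12 completes the proof. □

The bound on the data is essential in Lemmas 5 and 6, where it turns approximate equalities into exact ones. We do not know whether $\tilde O(mn)$ operations suffice independently of $B$ and $W$. Randomness is used only to hit the critical cycles in Lemma 10.
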